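# Convergence of the Noiseless Subgradient Method to Generic Strict Saddles

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly initialized gradient descent avoids the strict saddles of a smooth function with probability one. For weakly convex functions, the analogous statement is known for proximal methods and for the subgradient method with injected noise. Davis, Drusvyatskiy and Jiang left open whether the subgradient method can do without the noise. We show that it cannot, even after a generic linear perturbation of the objective. We construct a Lipschitz, coercive, weakly convex, semialgebraic function on $\mathbb R^{15}$ such that, for every sufficiently small linear perturbation, almost every initial point in a nonempty open set is attracted to a nondegenerate active strict saddle. The same function works for all stepsizes proportional to $k^{-\gamma}$ with $0<\gamma<1$, and it tolerates noise that vanishes faster than the squared stepsize. The iterates visit only points of differentiability, so the choice of subgradient plays no role. The proof turns the oscillation of the method across a kink into a feedback controller, which detects the drift away from the saddle and reverses it.

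## 1 Introduction

The subgradient method is the basic algorithm for the nonsmooth, nonconvex losses of machine learning, including robust phase retrieval, robust matrix recovery and models with sparsity penalties. For a Lipschitz function $f$ with Clarke subdifferential $\partial f$, it reads

$$x_{k+1}\in x_k-\alpha_k\,\partial f(x_k)+\alpha_k\xi_k,\qquad k\ge0, \tag{1}$$

where $\alpha_k>0$ is a stepsize and $\xi_k$ is an optional perturbation. For semialgebraic $f$ and standard stepsizes, bounded runs accumulate only at critical points [7]. One would like these points to be local minimizers.

For smooth functions, either of two sources of randomness rules out strict saddles. One is persistent noise $\xi_k$ [14]. The other is a random initial point with no noise at all, for small constant stepsizes [10] or vanishing ones [13].

### 1.1 Saddle Avoidance without Noise

The nonsmooth counterpart of a strict saddle is an *active strict saddle* [5]: the function is sharp across a smooth manifold and has negative curvature along it. This is the generic obstacle. If $f$ is weakly convex and semialgebraic, then for almost every $b$, each critical point of the tilted function

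$$f_b(x):=f(x)-\langle b,x\rangle$$

is a local minimizer or an active strict saddle [5].

Davis and Drusvyatskiy [5] proved that randomly initialized *proximal* methods avoid these saddles. Davis, Drusvyatskiy and Jiang [6] and Bianchi, Hachem and Schechtman [2] proved that (1) avoids them when the noise is persistent. Consequently, for almost every $b$, bounded runs of the noisy method on $f_b$ converge to local minimizers. The introduction of [6] recalls the smooth theorem on random initialization and leaves its nonsmooth extension open. This problem has a strong form and a generic form.

**Question 1.** Let $f$ be weakly convex and semialgebraic, and let $\xi_k\equiv0$. Is the set of initial points attracted to an active strict saddle always Lebesgue null?

**Question 2.** If not, is this at least true for $f_b$, for almost every $b$?

| Objective | Persistent noise | Random initialization only |
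|---|---|---|
| Smooth | Strict saddles avoided [14] | Strict saddles avoided [10, 13] |
| Weakly convex, semialgebraic, generic tilt | Active strict saddles avoided [2, 6] | **Avoidance fails (Theorem 1)** |

*Table 1: Saddle avoidance for recursion (1). The bold entry is proved here.*

### 1.2 Our Contributions

**A Counterexample That Survives Tilting.** We answer both questions negatively. A single weakly convex function defeats the noiseless method for a whole ball of tilts and for all the usual polynomial stepsizes. Near the saddle, it is an indefinite quadratic plus a convex, positively homogeneous function.

**Feedback from Oscillation.** Write $x=(y,u)$, where $y$ is the unstable coordinate and $u$ is normal to the active manifold. The rescaled variable $u_k/\alpha_k$ keeps oscillating however small the stepsize becomes. It exerts a force of order $\alpha_k$ on $y$, which can overcome the repulsion of the saddle at distance $O(\alpha_k)$.

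The difficulty is to point this force the right way. The location of the saddle depends on the tilt, so it cannot be built into $f$. Its direction must be inferred from the increment $y_{k+1}-y_k$, which has order $\alpha_k^2$, while the tilt perturbs every coordinate by a constant. We use two devices.

- A planar *sensor* has rotation-invariant dynamics apart from one linear term. It aligns with that term whatever the tilt is. The term rotates with $y$, so the sensor's angular lag measures $y_{k+1}-y_k$. The lag is alternately recorded and amplified.
- Recording and amplification each take order $\log(1/\alpha_k)$ steps, although $f$ does not depend on $k$. Two planar *timers* produce these durations, each resetting while the other runs.

### 1.3 Related Approaches to Nonminimizing Limits

The closest negative results are those of Li [11] and Li and Hu [12]. Li shows that the generic guarantee of [6] fails without subdifferential regularity. Li and Hu give a bounded-noise counterexample at a sharply repulsive point. In both cases the limit is Clarke critical but not critical for the limiting subdifferential. Weakly convex functions have no such points. Attracting cycles, which we use to store a finite state, also appear in [11]. In the smooth setting, Ziyin et al. [16] obtain convergence to local maximizers through multiplicative sampling noise.

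The oscillations of the subgradient method are studied in [3]. That oscillation can create a slow force is familiar from work on the edge of stability [1, 4]. Our timers follow the principle of robust heteroclinic cycles and their logarithmic passage times [8, 15]. Stabilizing an unknown equilibrium by sensing motion is the idea behind washout filters in control theory [9]. Our proof does not use theorems from these works.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm and identify $\mathbb R^2$ with $\mathbb C$. The imaginary unit is $\mathrm i$, and $\arg$ is the principal argument. The construction has one small parameter $\mu$. Constants in $O(\cdot)$ are absolute. In particular, they do not depend on $\mu$, $k$, the tilt or the stepsizes. All statements hold for $\mu$ below an absolute threshold.

### 1.5 Organization of the Paper

Section 2 gives the setting. Section 3 states the theorem, defines the function and derives the theorem in four steps. The appendices prove the intermediate results.

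## 2 Problem Setup

A function is *weakly convex* if adding a multiple of $|x|^2$ makes it convex. Following [5, 6], a point $x^*$ with $0\in\partial f(x^*)$ is an *active strict saddle* if it lies on a $C^2$ manifold $\mathcal M$ such that, near $x^*$:

1. the restriction $f|_{\mathcal M}$ is $C^2$, and its Hessian at $x^*$ has a negative eigenvalue;
2. the subgradients at points outside $\mathcal M$ are bounded away from zero.

We call the saddle *nondegenerate* if this Hessian is invertible and $0$ lies in the relative interior of $\partial f(x^*)$.

We apply (1) to $f_b$ with deterministic sequences $(\alpha_k)$ and $(\xi_k)$. Random perturbations are handled by conditioning in Corollary 1.

**Assumption 1 (Slow Stepsizes and Small Perturbations).** For a given $\eta>0$, there is $k_0$ such that for all $k\ge k_0$,

$$\alpha_k\le\eta,\qquad 0\le\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\le\eta,\qquad|\xi_k|\le\eta\,\alpha_k^2 .$$

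The stepsize conditions hold for $\alpha_k=A(k+1)^{-\gamma}$ with any $A>0$ and $0<\gamma<1$. They also hold for $\gamma=1$ when $A\ge1/\eta$, and for any constant stepsize at most $\eta$.

## 3 Convergence to Active Strict Saddles

**Theorem 1 (Attraction under Every Small Tilt).** There are a globally Lipschitz, coercive, weakly convex, semialgebraic function $f:\mathbb R^{15}\to\mathbb R$ and constants $\eta,C>0$ such that the following hold for every $|b|\le\eta$.

1. The function $f_b$ has a nondegenerate active strict saddle $x^*(b)$.
2. For any $(\alpha_k)$ and $(\xi_k)$ satisfying Assumption 1, there is a nonempty open set $U$ such that, for almost every $x_0\in U$, recursion (1) for $f_b$ visits only points where $f$ is differentiable, and
$$|x_k-x^*(b)|\le C\alpha_k\qquad\text{for all }k\ge k_0 .$$

**Comparison with Prior Work.** The function satisfies the hypotheses of the generic theorems in [2, 5, 6]. So for almost every small $b$, the same saddle is avoided by randomly initialized proximal point iterations and by (1) with persistent isotropic noise. Theorem 1 shows that the noise in [2, 6] cannot be replaced by random initialization. Unlike in [11, 12], the objective is regular and the limit has no first-order descent direction.

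**Scope of the Result.** The set $U$ depends on the tilt and on the two sequences, and it may be small. The theorem disproves almost-sure avoidance. It does not say that failure is likely on practical losses.

### 3.1 Application: Random Initialization

**Corollary 1.** Let $|b|\le\eta$ and $\alpha_k=A(k+1)^{-\gamma}$ with $A>0$ and $0<\gamma<1$. Let $x_0$ have an everywhere positive density. Let $(\xi_k)$ be independent of $x_0$ with $\xi_k=o(\alpha_k^2)$ almost surely, for example $\xi_k\equiv0$. Then $\mathbb P\big(x_k\to x^*(b)\big)>0$.

This follows by conditioning on $(\xi_k)$ and applying Theorem 1.

### 3.2 The Objective

The planar blocks are governed by the angle map

$$\Psi(a,\theta):=\arg(1-ae^{\mathrm i\theta})=-\arctan\frac{a\sin\theta}{1-a\cos\theta},\qquad a\in(-1,1).$$

**Lemma 1 (Angle Map).** Let $c=1/400$. There is an absolute constant $\vartheta\in(0,1/10)$ such that:

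1. if $|a|\le1/2$, then $|\Psi(a,\theta)|\le2|a||\theta|$;
2. if $1/20\le a<1$ and $0<|\theta|\le2$, then $\Psi(a,\theta)$ has the sign of $-\theta$, and $|\Psi(a,\theta)|\ge2c\min\{|\theta|/(1-a),1\}$;
3. if $|a-2/3|\le\vartheta$ and $0<|\theta|\le\vartheta$, then $-\Psi(a,\theta)/\theta\in[1.9,2.1]$.

Fix the absolute constants

$$t=\frac{\vartheta}{1000},\qquad\delta=\frac{c^2}{1000},\qquad\Lambda=\frac{e^{20}}{\delta c^4}.$$

Then take $\mu>0$ sufficiently small, and put $R=1/\mu$ and $\eta=\mu^4$.

**States.** Let $I=\{0,1\}\times\mathbb Z_4$. A state $\sigma=(j,r)$ has *mode* $j$ and *position* $r$. Its ordinary successor is $\sigma^+=(j,r+1)$. A state $\sigma=(j,3)$ also has the exit successor $\sigma^\times=(1-j,0)$.

**Coordinates.** Write $x=(y,u)\in\mathbb R\times E$, where $E=\mathbb R^I\times\mathbb C^3\cong\mathbb R^{14}$. A point of $E$ is written $w=(s,z_0,z_1,z_2)$. The blocks $z_0,z_1$ are the timers, and $z_2$ is the sensor. Block $n$ has the following gain $a_n(\sigma)$ in state $\sigma$.

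| $\sigma$ | $(0,r)$, any $r$ | $(1,0)$ | $(1,1)$ | $(1,2)$ | $(1,3)$ |
|---|---|---|---|---|---|
| $a_0$ | $2/3$ | $0$ | $0$ | $0$ | $0$ |
| $a_1$ | $0$ | $2/3$ | $2/3$ | $2/3$ | $2/3$ |
| $a_2$ | $0$ | $1-1/\Lambda$ | $1/2$ | $1/10$ | $1/10$ |

**The Function.** Define ten convex, positively homogeneous *pieces*:

$$h_\sigma(w)=s_\sigma-Rs_{\sigma^+}+\sum_{n=0}^2a_n(\sigma)|z_n|,\qquad\sigma\in I,$$

$$h_\sigma^\times(w)=s_\sigma-Rs_{\sigma^\times}+\sum_{n=0}^2a_n(\sigma)|z_n|+\operatorname{Im}z_j-t\mu s_\sigma,\qquad\sigma=(j,3).$$

Let $h$ be their maximum, and set

$$g(w)=(R-1)|w|-\operatorname{Re}(z_0+z_1+z_2)+h(w),$$

$$q(y,w)=-\frac{y^2}2-y\operatorname{Im}z_2-\mu\sum_{(j,r)\in I}s_{(j,r)}\operatorname{Im}z_j .$$

Let $\chi$ be a compactly supported, semialgebraic $C^2$ function equal to one on the unit ball. The objective is

$$f(y,u)=\chi(y,u)\,q(y,u)+g(u)+\max\{|y|-1,0\}. \tag{2}$$

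On the unit ball, $f=q+g$. We write $b^y$ and $b^{(n)}$ for the $y$- and $z_n$-components of a vector $b$.

**Proposition 1 (Geometry of the Objective).** The function (2) is globally Lipschitz, coercive, weakly convex and semialgebraic. For $|b|\le\eta$, the point $x^*(b)=(-b^y,0)$ is a nondegenerate active strict saddle of $f_b$.

### 3.3 Step 1: Reduction to a Finite Automaton

Fix $|b|\le\eta$ and sequences satisfying Assumption 1. For $k\ge k_0$, define

$$Y_k=\frac{y_k+b^y}{\alpha_k},\qquad w_k=\frac{u_k}{\alpha_k}=(s_k,z_{0,k},z_{1,k},z_{2,k}),\qquad F_k=\operatorname{Im}z_{2,k}.$$

Let $e_\sigma$ be the standard basis vectors of $\mathbb R^I$. We say that $x_k$ is *in state* $\sigma=(j,r)$ if:

- **(S1)** the vector $d=s_k-Re_\sigma$ satisfies $|d|\le18\mu$, and $|d_\tau|\le40\mu^2$ for every $\tau$ whose position is not $r-1$;
- **(S2)** $\operatorname{Re}z_{n,k}>0$ and $|z_{n,k}|\le3$ for $n=0,1,2$;
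- **(S3)** $|Y_k|\le1$.

Such a point lies in the open unit ball and satisfies

$$|x_k-x^*(b)|\le2R\alpha_k. \tag{3}$$

By (S2), all ten pieces are smooth near it. In Steps 1–3, the method uses the gradient of one maximal piece, with ties broken arbitrarily. Step 4 shows that ties occur only for a null set of initial points.

With $b_k=b+\xi_k$, the linear terms acting on the three blocks are

$$B_{j,k}=1+b_k^{(j)}+\mathrm i\,\alpha_k\mu\sum_rs_{(j,r),k}\quad(j=0,1),\qquad B_{2,k}=1+b_k^{(2)}+\mathrm i\,y_k .$$

Define the *lag* of a block and the rotation of its linear term by

$$\theta_{n,k}=\arg z_{n,k}-\arg B_{n,k},\qquad\Delta_{n,k}=\arg B_{n,k+1}-\arg B_{n,k}.$$

In any state, $B_{n,k}=1+O(\eta)$ and $|\theta_{n,k}|\le2$.

**Proposition 2 (One-Step Reduction).** Suppose that $k\ge k_0$ and $x_k$ is in state $\sigma=(j,r)$.

(a) Only pieces indexed by $\sigma$ can be maximal at $w_k$. If $r=3$, then

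$$h^\times_\sigma(w_k)-h_\sigma(w_k)=\operatorname{Im}z_{j,k}-t+O(\mu). \tag{4}$$

Call the step an *exit* if it uses $h^\times_\sigma$. Put $\sigma'=\sigma^\times$ at an exit and $\sigma'=\sigma^+$ otherwise. Then $x_{k+1}$ satisfies (S1) and (S2) for $\sigma'$.

(b) For every block $n$, except $n=j$ at an exit,

$$z_{n,k+1}=1-a_n(\sigma)\frac{z_{n,k}}{|z_{n,k}|}+O(\mu), \tag{5}$$

$$\theta_{n,k+1}=\Psi\big(a_n(\sigma)+O(\mu),\,\theta_{n,k}\big)-\Delta_{n,k}. \tag{6}$$

(c) If $j'$ is the mode of $\sigma'$, then

$$\Delta_{n,k}=\alpha_k\big(\mathbf 1\{j'=n\}-\mathbf 1\{j=n\}+O(\mu)\big),\qquad n=0,1, \tag{7}$$

$$\Delta_{2,k}=\alpha_k^2\big(Y_k+F_k+O(\mu)\big),\qquad Y_{k+1}-Y_k=\alpha_k\big(Y_k+F_k+O(\mu)\big). \tag{8}$$

(d) If the maximal piece is unique, then $f$ is smooth near $x_k$ and the update map is a local diffeomorphism there.

In (6), the $O(\mu)$ error changes only the gain. It adds nothing to the lag, because $\Psi(a,0)=0$. This is why a signal of size $\alpha_k^2$ survives a tilt of constant size.

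### 3.4 Step 2: Logarithmic Timers

Call a time $T\ge k_0$ *ready* if

$$x_T\text{ is in state }(0,0),\qquad-2\alpha_T\le\theta_{0,T}\le-\alpha_T/2,\qquad|Y_T|\le2\delta .$$

**Proposition 3 (Duration of the Modes).** Let $T$ be ready, and put $\alpha=\alpha_T$ and $L=\log(1/\alpha)$. There are times $T<T_1<T_2$ such that:

1. the iterates are in states of mode $0$ on $[T,T_1)$, in states of mode $1$ on $[T_1,T_2)$, and in state $(0,0)$ at $T_2$;
2. both $T_1-T$ and $T_2-T_1$ are multiples of four lying in $[L,3L]$;
3. $\theta_{0,T_2}=-\alpha_{T_2}(1+O(\mu))$, and
$$\alpha_k=\alpha(1+O(\mu)),\qquad Y_k=Y_T+O(\mu),\qquad T\le k\le T_2. \tag{9}$$

### 3.5 Step 3: Restoring Feedback

In mode $0$ the sensor records the drift of $y$. In mode $1$ it amplifies the record and pushes back.

**Proposition 4 (Restoring Feedback).** In the setting of Proposition 3, if $|Y_T|\ge\delta$, then $Y_{T_2}-Y_T$ has the sign of $-Y_T$.

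### 3.6 Step 4: From a Late Trap to Initial Points

**Lemma 2 (Reachability).** Let $\alpha>0$ and $b\in\mathbb R^{15}$ be arbitrary, and let $V$ be a nonempty open set. There is a nonempty open set on which $f$ is $C^2$ and $x\mapsto x-\alpha\nabla f_b(x)$ is a diffeomorphism onto an open subset of $V$.

*Proof of Theorem 1.* Part 1 is Proposition 1.

Suppose $T$ is ready. If $|Y_T|<\delta$, then (9) gives $|Y_{T_2}|\le2\delta$. Otherwise (9) and Proposition 4 give the same bound. With Proposition 3, this shows that $T_2$ is ready. By induction, every iterate after a ready time is in some state and satisfies (3).

The values of $x_{k_0}$ that make $k_0$ ready contain a nonempty open set $V$. Indeed, take $Y=0$, $s=Re_{(0,0)}$, $z_1=z_2=1$, and $z_0$ of modulus one with lag $-\alpha_{k_0}$. All the required inequalities are then strict.

Let $Z_k\subset V$ be the set of starting values whose first tie occurs at time $k$. Near each point of $Z_k$, the map $x_{k_0}\mapsto x_k$ is a local diffeomorphism by Proposition 2(d). Tied pieces have different gradients, so this map sends $Z_k$ into the nondifferentiability set of $f$, which is null. A countable cover shows that $Z_k$ is null. Hence almost every start in $V$ produces no tie and visits only points of differentiability.

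Finally, apply Lemma 2 with stepsize $\alpha_k$ and tilt $b_k$, for $k=k_0-1,\dots,0$. This gives a nonempty open set $U$ that the first $k_0$ steps map diffeomorphically into $V$. The exceptional null set pulls back to a null set. Part 2 follows with $C=2R$. ∎

## 4 Conclusion

Random initialization does not make the subgradient method avoid active strict saddles, even for generic tilts of weakly convex semialgebraic functions. The oscillation across a kink shrinks with the stepsize, but it can stabilize a direction of negative curvature indefinitely.

Two further questions are natural. Persistent noise guarantees avoidance and noise of size $o(\alpha_k^2)$ does not, so one may ask for the exact rate at which noise can vanish. Also, our construction uses the curvature of Euclidean norms near their kinks. It leaves open the noiseless problem for objectives with finitely many smooth pieces, such as ReLU losses.

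# Appendices

## A Preliminaries

### A.1 Proof of Lemma 1

Part 1 follows from $|\arctan v|\le|v|$ and $1-a\cos\theta\ge1/2$.

For part 2, by oddness we may take $0<\theta\le2$. Concavity gives

$$\sin\theta\ge0.45\,\theta,\qquad0\le\theta\le2. \tag{A.1}$$

Thus $a\sin\theta\ge\theta/50$. Also $0<1-a\cos\theta\le(1-a)+\theta^2/2\le(1-a)+\theta$. The argument of the arctangent is therefore at least $\frac1{100}\min\{\theta/(1-a),1\}$. Now use monotonicity and $\arctan v\ge v/2$ on $[0,1]$.

Part 3 holds because $\Psi(a,0)=0$ and $\partial_\theta\Psi$ is continuous, with value $-2$ at $(2/3,0)$. ∎

### A.2 Proof of Lemma 2

Let $D$ be the set where $f$ is differentiable, and let $\Phi(x)=x-\alpha\nabla f_b(x)$ on $D$. We first show that $\Phi$ is onto.

Given $v$, the function $\frac12|x-v|^2-\alpha f_b(x)$ has a minimizer $\bar x$, since $f_b$ is Lipschitz. By (2), $f_b$ is a $C^2$ function plus a convex function. Minimality says that the convex part is bounded above by a $C^2$ function touching it at $\bar x$. Its subgradient at $\bar x$ is therefore unique. Hence $\bar x\in D$ and $\Phi(\bar x)=v$.

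We use two standard facts [17]. A semialgebraic function is $C^2$ outside a closed semialgebraic set $\Sigma$ of positive codimension, and semialgebraic maps do not increase dimension. Thus $\Phi(\Sigma\cap D)$ is null. The critical values of $\Phi$ outside $\Sigma$ are null by Sard's theorem. Choose $v\in V$ outside both null sets and apply the inverse function theorem at a preimage of $v$. ∎

## B Proof of Proposition 1

The function $g$ is convex, positively homogeneous and semialgebraic. Averaging the eight pieces $h_\sigma$ gives

$$h(w)\ge-\frac{R-1}8\sum_\sigma s_\sigma\ge-\frac{R-1}{\sqrt8}|w|.$$

Consequently,

$$g(w)\ge\Big[(R-1)\big(1-8^{-1/2}\big)-\sqrt3\Big]|w|\ge\frac R2|w|. \tag{B.1}$$

Since $\chi q$ is $C^2$ with compact support, the global properties of $f$ follow from (2) and (B.1).

Take $\mathcal M=\mathbb R\times\{0\}$. Near $x^*(b)$, the restriction of $f_b$ to $\mathcal M$ is $-y^2/2-b^yy$. Its derivative vanishes at $-b^y$, and its second derivative is $-1$.

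On the unit ball, $|\nabla q-b|=O(1)$. By (B.1), $\partial g(0)$ contains the ball of radius $R/2$. Hence $0$ lies in the relative interior of $\partial f_b(x^*(b))$.

If $u\ne0$ and $p\in\partial g(u)$, then $\langle p,u\rangle=g(u)$, so $|p|\ge R/2$. The subgradients of $f_b$ near $x^*(b)$ and outside $\mathcal M$ therefore have norm at least $R/2-O(1)>0$. ∎

## C Proof of Proposition 2

**The maximal piece.** By (S1), every coordinate of $s_k$ is at least $-18\mu$, and every coordinate other than $\sigma$ is at most $18\mu$. With (S2), each piece indexed by $\tau\ne\sigma$ is bounded above by an absolute constant. Each piece indexed by $\sigma$ equals $R+O(1)$. So only the latter can be maximal.

If $r=3$, both successors of $\sigma$ have position $0\ne r-1$. Their coordinates are thus $O(\mu^2)$. Since $\mu s_{\sigma,k}=1+O(\mu^3)$, we obtain (4).

**The rescaled update.** Let $\tilde h$ be the piece used, and put

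$$\kappa=\frac{\alpha_k}{\alpha_{k+1}}\in[1,1+\eta\alpha_k],\qquad\lambda=1-\frac{R-1}{|w_k|}.$$

The gradients of the terms of $g$ are invariant under positive scaling. Therefore

$$w_{k+1}=\kappa\big[\lambda w_k+(0,1,1,1)-\nabla\tilde h(w_k)-\nabla_uq(y_k,\alpha_kw_k)+b_k^u\big], \tag{C.1}$$

where $b_k^u$ is the $E$-component of $b_k$.

By (S1) and (S2),

$$0\le|w_k|-(R+d_\sigma)\le\frac{27+|d|^2}{2(R+d_\sigma)},\qquad|d_\sigma|\le40\mu^2.$$

Hence $\big||w_k|-R\big|\le14\mu$, and

$$|\lambda-\mu|=\frac{R-1}{|w_k|}\cdot\frac{\big||w_k|-R\big|}R\le14\mu^2. \tag{C.2}$$

**The state coordinates.** The $s$-component of (C.1) gives

$$s_{k+1}-Re_{\sigma'}=\big(\lambda R-1+t\mu\mathbf 1\{\text{exit}\}\big)e_\sigma+\lambda d+O(\mu^3).$$

The coefficient of $e_\sigma$ has modulus at most $15\mu$, and $|\lambda d|\le36\mu^2$. The new deviation thus has norm at most $18\mu$, and its coordinates other than $\sigma$ have modulus at most $40\mu^2$. The position of $\sigma$ immediately precedes that of $\sigma'$, so (S1) holds for $\sigma'$.

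**The planar blocks.** The $z_n$-component of (C.1) is exactly

$$z_{n,k+1}=\kappa\Big[B_{n,k}-\big(a_n(\sigma)-\lambda|z_{n,k}|\big)\frac{z_{n,k}}{|z_{n,k}|}-\mathrm i\,\mathbf 1\{\text{exit},\,n=j\}\Big]. \tag{C.3}$$

Its real part is at least $1/\Lambda-O(\mu)>0$, and its modulus is at most $\sqrt2+1+O(\mu)\le3$. This proves (S2) and completes (a).

When the indicator vanishes, (C.3) gives (5). It also factors as

$$z_{n,k+1}=\kappa B_{n,k}\big(1-\tilde ae^{\mathrm i\theta_{n,k}}\big),\qquad\tilde a=\frac{a_n(\sigma)-\lambda|z_{n,k}|}{|B_{n,k}|}=a_n(\sigma)+O(\mu).$$

Here $\tilde a$ is real and $|\tilde a|<1$. Taking arguments proves (6).

**The rotations and the unstable coordinate.** For $n=0,1$, (S1) gives $\mu\sum_rs_{(n,r),k}=\mathbf 1\{j=n\}+O(\mu^2)$. Since $|\xi_k|\le\eta\alpha_k^2$,

$$\arg B_{n,k}=\arg(1+b^{(n)})+\alpha_k\big(\mathbf 1\{j=n\}+O(\mu)\big).$$

Subtracting this from the same identity at time $k+1$ proves (7).

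The $y$-update is

$$y_{k+1}-y_k=\alpha_k\big(y_k+\alpha_kF_k+b^y+\xi_k^y\big)=\alpha_k^2\big(Y_k+F_k+O(\eta)\big).$$

Together with $0\le\kappa-1\le\eta\alpha_k$ and (S3), this gives the second identity in (8). Moreover,

$$B_{2,k+1}-B_{2,k}=\mathrm i(y_{k+1}-y_k)+O(\eta\alpha_k^2).$$

On the segment between these two points, the gradient of $\arg$ is $(0,1)+O(\eta)$. This gives the first identity in (8).

**Invertibility.** Suppose the maximal piece is unique. Let $\nu_n$ be the unit vector along $\mathrm iz_{n,k}$ in block $n$. The vectors $\nu_0,\nu_1,\nu_2,w_k$ are mutually orthogonal, and

$$\alpha_k\nabla^2g(u_k)=\nabla^2g(w_k)=(1-\lambda)\Big(\mathrm{Id}-\frac{w_kw_k^\top}{|w_k|^2}\Big)+\sum_n\frac{a_n(\sigma)}{|z_{n,k}|}\nu_n\nu_n^\top .$$

Up to the term $\alpha_k\nabla^2q=O(\mu^4)$, the Jacobian of the update is a symmetric matrix with eigenvalues $1$, $\lambda$ and $\lambda-a_n(\sigma)/|z_{n,k}|$. Each gain is zero or at least $1/10$. By (C.2) and (S2), all these eigenvalues have modulus at least $\mu/2$. The Jacobian is therefore invertible, which proves (d). ∎

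## D Proof of Proposition 3

By (8), $Y_k$ changes by at most $5\alpha$ per step while the iterates are in some state. Since $\alpha\le\mu^4$, we have $\alpha L=O(\mu)$. By induction, (S3) holds and Proposition 2 applies throughout $[T,T+8L]$. On this interval, Assumption 1 gives $1\le\alpha/\alpha_k\le1+8\eta\alpha L$. So both estimates in (9) hold there.

The proposition follows by applying the next claim first with $(S,j)=(T,0)$ and then with $(S,j)=(T_1,1)$.

**Claim.** Suppose $T\le S\le T+3L$, the point $x_S$ is in state $(j,0)$, and $\theta_{j,S}\in[-2\alpha,-\alpha/2]$. Then the mode first changes at a time $S+N$ with $4\mid N$ and $L\le N\le3L$. Moreover, $\theta_{1-j,S+N}=-\alpha(1+O(\mu))$.

**The running timer.** Write $\theta_k=\theta_{j,k}$. At a step that is not an exit, (7) gives $\Delta_{j,k}=O(\mu\alpha)$. By (6) and Lemma 1(3), at such a step,

$$\frac\alpha2\le|\theta_k|\le\vartheta\quad\Longrightarrow\quad-\frac{\theta_{k+1}}{\theta_k}\in\Big[\frac32,\frac52\Big]. \tag{D.1}$$

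As long as (D.1) applies, the lag is negative at even positions and positive at odd ones.

At position $3$, (5) gives $|z_{j,k}|\in[1/4,2]$. Hence, for $0<\theta_k\le\vartheta$,

$$\theta_k/8-O(\mu)\le\operatorname{Im}z_{j,k}\le2\theta_k+O(\mu).$$

By (4), the step is an exit if $\theta_k\ge9t$, and it is not an exit if $\theta_k\le t/4$.

At the first four times of the mode, $|\theta_k|\le2\alpha(5/2)^3\le\vartheta$. After any visit to position $3$ without an exit, the next four lags have modulus at most $9t(5/2)^4\le\vartheta$. By induction, (D.1) applies at every step before the exit.

If the mode lasts at least $n$ steps, then $(\alpha/2)(3/2)^{n-1}\le\vartheta$. Since $1/\log(3/2)<3$ and $L\ge\log(1/\eta)$ is large, the mode ends with $N\le3L$. At the exit, $t/4\le2\alpha(5/2)^{N-1}$. Since $\log(5/2)<1$, this gives $N\ge L$. Exits occur only at position $3$, so $4\mid N$.

**The resting timer.** Block $1-j$ has gain zero throughout the mode. By (6) and Lemma 1(1), any block $n$ with gain zero satisfies

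$$|\theta_{n,k+1}+\Delta_{n,k}|\le C_0\mu\,|\theta_{n,k}| \tag{D.2}$$

for an absolute constant $C_0$. We may assume $C_0\mu\le e^{-4}$.

Before the exit, $\Delta_{1-j,k}=O(\mu\alpha)$. Starting from $|\theta_{1-j,S}|\le2$, we get

$$|\theta_{1-j,S+N-1}|\le2e^{-4(L-1)}+O(\mu\alpha)=O(\mu\alpha).$$

At the exit step, (7) gives $\Delta_{1-j,k}=\alpha(1+O(\mu))$. One more use of (D.2) proves the claim. ∎

## E Proof of Proposition 4

We treat the case $\delta\le Y_T\le2\delta$. The relations for $(Y_k,F_k,\theta_{2,k})$ used below are invariant under a simultaneous change of sign, so the other case is identical. Write $\theta_k=\theta_{2,k}$. By (8),

$$|\Delta_{2,k}|\le5\alpha^2,\qquad T\le k<T_2. \tag{E.1}$$

### E.1 Recording

In mode $0$ the sensor has gain zero. By (D.2) and (E.1),

$$|\theta_{T+n}|\le2(C_0\mu)^n+10\alpha^2,\qquad0\le n\le T_1-T.$$

Since $F_k=|z_{2,k}|\sin\theta_k+O(\mu)$, it follows that

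$$F_k=O(\mu),\qquad T<k<T_1. \tag{E.2}$$

Also $\theta_{T_1-1}=O(\alpha^2)$, because $T_1-T\ge L$. Apply (D.2) at time $T_1-1$, and use (8), (9) and (E.2). This gives

$$\theta_{T_1}=-\alpha^2\big(Y_T+O(\mu)\big)\le-\delta\alpha^2/2. \tag{E.3}$$

### E.2 Amplification

Mode $1$ consists of $K=(T_2-T_1)/4\ge L/4$ cycles of four steps. For $0\le m\le K$, define

$$M_m=\min\{-\Lambda\theta_{T_1+4m}/2,\ 1\}.$$

By (E.3) and the choice of $\Lambda$,

$$c^4M_0\ge\min\{e^{20}\alpha^2/4,\ c^4\}\ge5\alpha^2.$$

Suppose that $m<K$ and $c^4M_m\ge5\alpha^2$. We claim that

$$(-1)^{r+1}\theta_{T_1+4m+r}\ge c^rM_m,\qquad r=1,2,3,4. \tag{E.4}$$

At the first step of the cycle, the perturbed gain $\tilde a$ satisfies $0<1-\tilde a\le2/\Lambda$. Lemma 1(2) shows that the $\Psi$-term in (6) is at least $2cM_m$. By (E.1), the rotation removes at most $c^4M_m$. This proves the case $r=1$.

At each of the other three steps, the perturbed gain lies in $[1/20,1)$. Given (E.4) for $r-1$, the $\Psi$-term reverses the sign and has modulus at least $2c^rM_m$. The rotation again removes at most $c^4M_m$. This proves (E.4).

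The case $r=4$ gives $M_{m+1}\ge\min\{e^{20}M_m,1\}\ge M_m$. So (E.4) holds in every cycle. Since $M_0\ge\alpha^2=e^{-2L}$,

$$M_m=1\qquad\text{for }L/10\le m\le K. \tag{E.5}$$

### E.3 The Net Force

Let $0\le m\le K-2$ and $k=T_1+4m+2$. The gains used at times $k-1,k,k+1,k+2$ are $1/2$, $1/10$, $1/10$ and $1-1/\Lambda$. By (5),

$$|z_{2,k}|\ge\tfrac12-O(\mu),\qquad|z_{2,k+1}|,\ |z_{2,k+2}|\ge\tfrac9{10}-O(\mu).$$

By (E.4), $-2\le\theta_k\le-c^2M_m$. With (A.1), this gives

$$F_k\le-c^2M_m/5+O(\mu).$$

Taking imaginary parts in (5) gives

$$|F_{k+1}|\le\tfrac15|F_k|+O(\mu),\qquad|F_{k+2}|\le\tfrac19|F_{k+1}|+O(\mu),\qquad|F_{k+3}|\le\tfrac{10}9|F_{k+2}|+O(\mu).$$

Since $\frac15+\frac1{45}+\frac2{81}<\frac14$ and $|F_k|\le-F_k+O(\mu)$,

$$F_k+F_{k+1}+F_{k+2}+F_{k+3}\le\tfrac34F_k+O(\mu)\le-c^2M_m/8+O(\mu). \tag{E.6}$$

These groups of four cover mode $1$ except for its first two and last two times. Every $M_m$ is positive. By (E.5), at least $L/4-L/10-2\ge L/8$ of the groups have $M_m=1$. Combine (E.2) and (E.6), and use $|F_k|\le3$ at the five remaining times:

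$$\sum_{k=T}^{T_2-1}F_k\le-\frac{c^2L}{64}+O(\mu L)+15.$$

Finally, sum the second identity in (8), using (9) and $T_2-T\le6L$:

$$Y_{T_2}-Y_T\le\alpha L\Big(12\delta-\frac{c^2}{64}+O(\mu)+\frac{15}L\Big).$$

We have $12\delta=0.012\,c^2<c^2/64$ and $L\ge4\log(1/\mu)$. The right side is therefore negative for all sufficiently small $\mu$. ∎
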